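# ON THE CENTRAL PATH FOR PSEUDOMONOTONE SEMIDEFINITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Graña Drummond, Iusem and Svaiter characterized the existence of the central path for a convex objective under a linear matrix inequality. We extend their theorem to continuous pseudomonotone variational inequalities with a smooth concave matrix constraint, and hence to pseudoconvex objectives. We assume Slater's condition and two conditions, on nondegeneracy and on the domain, which are automatic in their setting. The path is parametrized by the value of the barrier. Among everywhere defined continuous operators, pseudomonotonicity is also necessary for the theorem to hold for every constraint. We then consider linear matrix inequalities and pseudoconvex objectives which are constant on a line whenever they are constant on one of its segments. For these we determine exactly the possible cluster points of the primal path. In particular, the path may diverge for a convex $C^\infty$ objective of this kind, which answers negatively a question raised by the same authors.

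Keywords: Nonlinear semidefinite programming, central path, logarithmic barrier, pseudomonotone operator, pseudoconvex function.

## 1. INTRODUCTION

Barrier trajectories have been studied systematically since the work of Fiacco and McCormick [4]. Two questions precede any attempt to follow one: whether it exists, and whether it has a limit. For convex problems with scalar constraints both are treated in [6, 9, 21].

For a differentiable convex objective and a strictly feasible linear matrix inequality with independent coefficients, the first question was answered by Graña Drummond, Iusem and Svaiter [7, Th. 1]. They proved the equivalence of four properties: the optimal set is nonempty and bounded, the central path is well defined, one central point exists, and the Wolfe dual is strictly feasible. Graña Drummond and Peterzil [8] extended this to smooth convex problems with a nonlinear matrix constraint, and López and Ramírez [17] considered other spectral barriers. There is a parallel theory for monotone complementarity problems and variational inequalities [10, 14, 20, 24].

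Less is known without monotonicity. For pseudomonotone problems, the relations between strict feasibility, solvability and compactness of the solution set were studied by Karamardian [15] and Crouzeix [3] and, under stable pseudomonotonicity, by He and Ng [13]. These results do not concern the path. Zhao and Isac [26] used degree theory to obtain sufficient conditions for the existence of central points in some nonmonotone complementarity problems. Basu and Mohammad-Nezhad [1] study central paths of nonconvex polynomial and definable problems for small values of the parameter. In that generality there may be several paths, with nonoptimal limits.

Regarding the second question, the path converges in linear semidefinite programming, though not always to the analytic center of the optimal set [11, 25]. It also converges for analytic convex data [8]. It can behave badly for $C^\infty$ data [5] and for specially designed barriers [2]. For scalar constraints, analyticity was weakened in [6] to the following property of the data functions:

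**(L)** *if the function is constant on a segment, then it is defined and constant on the line through that segment.*

Whether this suffices for a matrix constraint was left open in [7, Sect. 4].

Our main result, Theorem 5, establishes the fourfold equivalence for continuous pseudomonotone operators and concave matrix constraints, under Assumptions A.1–A.3 below. It contains [7, Th. 1]. For a given barrier parameter there may now be several central points, or none. Nevertheless, the central points form a single arc parametrized by the *value* of the barrier, unless they reduce to one point. Viewing central points as critical points on level sets of the barrier is not new (see, e.g., [1]), and our existence arguments use the techniques of [3, 15, 19]. What is new, as far as we know, is the global uniqueness and connectedness of the path without monotonicity, and their equivalence with the other three conditions. Theorem 6 shows that no larger class of everywhere defined continuous operators has this property.

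The paper is organized as follows. Section 2 contains the definitions and these two theorems. In Section 3 we prove optimality of cluster points, and convergence for analytic data. Then, for affine constraints, we find all possible primal cluster points under (L). This gives a necessary and sufficient condition for (L) to force primal convergence, and a counterexample with three variables and matrices of order three. Section 4 contains final remarks.

## 2. THE PSEUDOMONOTONE SEMIDEFINITE PROBLEM AND THE CENTRAL PATH

Let $S^m$ be the space of symmetric matrices of order $m$, with inner product $X\bullet Y=\operatorname{Tr}(XY)$ and semidefinite order $\succeq$. Let $F:\mathbb R^n\to S^m$ be continuously differentiable and concave for this order, and put $C=\{x\mid F(x)\succeq0\}$. Let $\Omega\subset\mathbb R^n$ be open and convex. Let $T:\Omega\to\mathbb R^n$ be continuous and *pseudomonotone*, that is,
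$$\langle T(x),y-x\rangle\ge0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge0\qquad(x,y\in\Omega).$$
For a closed convex set $K\subset C$ we write
$$\operatorname{Sol}(K)=\{x\in K\cap\Omega\mid\langle T(x),y-x\rangle\ge0\ \text{ for all }y\in K\}.$$
Our problem is to find a point of $\operatorname{Sol}(C)$.

A $C^1$ function $f$ on $\Omega$ is *pseudoconvex* if $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. An example is the quotient of a convex function by a positive affine one. The gradient of such a function is pseudomonotone [15], and it satisfies [18]
$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0.\tag{1}$$
For $T=\nabla f$, the set $\operatorname{Sol}(C)$ is the optimal set of
$$\text{(NP)}\qquad\min f(x)\quad\text{s.t.}\quad F(x)\succeq0 .$$

**Assumptions**

**A.1.** There is no segment $[x,y]\subset\Omega$, $x\ne y$, on which $F$ is constant and $\langle T(\cdot),y-x\rangle$ vanishes identically.

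**A.2.** $F(\tilde x)\succ0$ for some $\tilde x\in\Omega$.

**A.3.** For each $w\in C\cap\Omega$, the set $P(w)=\{y\in C\cap\Omega\mid\langle T(y),w-y\rangle\ge0\}$ is closed in $\mathbb R^n$.

Assumption A.1 holds if $F$ is injective, in particular if $F(x)=F_0+\sum x_iF_i$ with $F_1,\dots,F_n$ linearly independent. Assumption A.3 holds if $C\subset\Omega$. It also holds if $T=\nabla f$, where $f$ is pseudoconvex and tends to $+\infty$ at the boundary of $\Omega$, because then $P(w)\subset\{f\le f(w)\}$. Thus the hypotheses of [7] imply ours.

The *logarithmic barrier* is $\Phi(x)=-\log\det F(x)$ if $F(x)\succ0$, and $\Phi(x)=+\infty$ otherwise. It is convex, and continuous as a map into $(-\infty,+\infty]$. On its domain, $\nabla\Phi(x)=-F'(x)^*F(x)^{-1}$. Concavity gives
$$F(y)\preceq F(x)+F'(x)(y-x),\tag{2}$$
and therefore
$$\langle\nabla\Phi(x),y-x\rangle\le m-F(x)^{-1}\bullet F(y),\tag{3}$$
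with equality if $F$ is affine. Moreover, *if $\Phi$ is finite and affine on a segment, then $F$ is constant on it*. Indeed, if $F(z)\ne F(z')$, the monotonicity and strict concavity of $\log\det$ give $\Phi(\frac{z+z'}2)<\frac12(\Phi(z)+\Phi(z'))$.

A pair $(\bar x,\bar Z)\in\Omega\times S^m$ is *strictly dual-feasible* if $T(\bar x)=F'(\bar x)^*\bar Z$ and $\bar Z\succ0$. A point $x\in\Omega$ is *central* if, for some $\mu>0$ and some $Z$,
$$T(x)=F'(x)^*Z,\qquad ZF(x)=\mu I,\qquad F(x)\succ0,\qquad Z\succ0.\tag{4}$$
Equivalently, $T(x)=-\mu\nabla\Phi(x)$ and $Z=\mu F(x)^{-1}$. In that case
$$\langle T(x),y-x\rangle\ge\mu\,(\Phi(x)-\Phi(y))\quad\text{for all }y.\tag{5}$$
Let $\Gamma$ be the set of all central points. We say that the central path is *well defined* in either of two cases:

- $\Gamma$ consists of one point, at which $T$ vanishes (the path is *stationary*);
- $T$ has no zero on $\Gamma$, and $\Phi$ maps $\Gamma$ homeomorphically onto a nonempty open interval $J$.

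In the second case we denote by $x(s)$ the central point with $\Phi(x(s))=s$. System (4) then determines $\mu(s)$ and $Z(s)$ as continuous functions of $s\in J$.

To see why we do not use $\mu$ as the parameter, minimize $1-e^{-x}$ subject to $x\ge0$. Here $\Gamma=(0,\infty)$ and (4) reads $\mu=xe^{-x}$. This equation has two solutions if $\mu<1/e$ and none if $\mu>1/e$.

Put $\sigma=\inf_\Omega\Phi$, $C_s=\{x\mid\Phi(x)\le s\}$ for real $s$, and $C_\infty=C$. We will use three classical results. A variational inequality with a continuous operator on a nonempty compact convex set has a solution [12]. The sum of two maximal monotone operators is maximal monotone if the interiors of their domains meet [23]. A maximal monotone operator has a closed graph, and becomes surjective when a positive multiple of the identity is added to it [19].

Note that every zero of $T$ in $K$ belongs to $\operatorname{Sol}(K)$. Also, by convexity of $K$, the sets $\operatorname{Sol}(K)$ and $\operatorname{Sol}(K\cap U)$ agree in the interior of any closed ball $U$. Our first lemma adapts Minty's argument to the open domain $\Omega$.

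**LEMMA 1:** *Let $K\subset C$ be closed and convex, with $K\cap\Omega\neq\emptyset$.*

*(i) A point $x$ belongs to $\operatorname{Sol}(K)$ if and only if $x\in\operatorname{cl}(K\cap\Omega)$ and $\langle T(w),w-x\rangle\ge0$ for all $w\in K\cap\Omega$. Hence $\operatorname{Sol}(K)$ is closed and convex, and $\langle T(z),z'-z\rangle=0$ for all $z,z'\in\operatorname{Sol}(K)$.*

*(ii) If $K$ is compact, then $\operatorname{Sol}(K)\ne\emptyset$.*

*Proof:* (i) Necessity follows from pseudomonotonicity. For sufficiency, take $w\in K\cap\Omega$. For $0<t\le1$ the point $y_t=x+t(w-x)$ lies in $K\cap\Omega$. Hence $\langle T(y_t),w-x\rangle\ge0$, so $y_t\in P(w)$. By A.3, $x\in P(w)$, that is, $x\in\Omega$ and $\langle T(x),w-x\rangle\ge0$. Since $\Omega$ is open, this inequality extends to all $w\in K$.

(ii) Given $w_1,\dots,w_k\in K\cap\Omega$, let $x$ solve the variational inequality on their convex hull. Then $\langle T(w_i),w_i-x\rangle\ge0$ for all $i$. So the compact sets $\{x\in\operatorname{cl}(K\cap\Omega)\mid\langle T(w),w-x\rangle\ge0\}$, $w\in K\cap\Omega$, have the finite intersection property, and (i) applies. □

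The next lemma relates central points to the sets $C_s$.

**LEMMA 2:** *(i) If $x\in\Gamma$ and $s=\Phi(x)$, then $\operatorname{Sol}(C_s)=\{x\}$.*

*(ii) If $\sigma<s<\infty$, $x\in\operatorname{Sol}(C_s)$ and $T(x)\ne0$, then $x\in\Gamma$ and $\Phi(x)=s$.*

*Proof:* (i) By (5), $x\in\operatorname{Sol}(C_s)$. Suppose that $y\neq x$ is another solution. By Lemma 1, every $z\in[x,y]$ is a solution, and $\langle T(z),y-x\rangle=0$. In particular $\langle T(x),z-x\rangle=0$, so (5) gives $\Phi(z)\ge s$. Thus $\Phi$, and hence $F$, is constant on $[x,y]$. This contradicts A.1.

(ii) The point $x$ minimizes the nonzero linear function $\langle T(x),\cdot\rangle$ subject to $\Phi\le s$, and this constraint satisfies Slater's condition. Hence the constraint is active and has a positive multiplier $\mu$, so that $T(x)=-\mu\nabla\Phi(x)$. □

We also need stability with respect to the level.

**LEMMA 3:** *Let $\sigma<s\le\infty$, let $\operatorname{Sol}(C_s)$ be nonempty and bounded, and let $s_k\to s$ be real numbers. Then for large $k$ there exist $x^k\in\operatorname{Sol}(C_{s_k})$ with $\operatorname{dist}(x^k,\operatorname{Sol}(C_s))\to0$.*

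*Proof:* Take $w^0\in\Omega$ with $\Phi(w^0)<s$, and a closed ball $U$ whose interior contains $w^0$ and the compact set $\operatorname{Sol}(C_s)$. Then $\operatorname{Sol}(C_s)=\operatorname{Sol}(C_s\cap U)\cap\operatorname{int}U$ is nonempty, open and closed in the convex set $\operatorname{Sol}(C_s\cap U)$. Therefore $\operatorname{Sol}(C_s\cap U)=\operatorname{Sol}(C_s)$.

For large $k$, Lemma 1 provides $x^k\in\operatorname{Sol}(C_{s_k}\cap U)$. Let $x$ be a cluster point of this sequence, so that $x\in C_s\cap U\cap\operatorname{cl}\Omega$. Put $E=\{w\in U\cap\Omega\mid\Phi(w)<s\}$. Each $w\in E$ lies in $C_{s_k}$ for large $k$, so $\langle T(w),w-x\rangle\ge0$. Moving along segments towards $w^0$, we see that $E$ is dense in $C_s\cap U\cap\operatorname{cl}\Omega$. By continuity of $T$ and Lemma 1, $x\in\operatorname{Sol}(C_s\cap U)=\operatorname{Sol}(C_s)$.

Hence the distance tends to zero. For large $k$ we then have $x^k\in\operatorname{int}U$, and so $x^k\in\operatorname{Sol}(C_{s_k})$. □

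The last lemma derives compactness from strict dual feasibility.

**LEMMA 4:** *Let $(\bar x,\bar Z)$ be strictly dual-feasible.*

*(i) There is no $d\ne0$ such that, for all $t\ge0$,*
$$\bar x+td\in\Omega,\qquad F(\bar x+td)\succeq F(\bar x),\qquad\langle T(\bar x+td),d\rangle\le0 .$$

*(ii) If $\bar x\in C$, then $P(\bar x)$ is compact, and $\emptyset\ne\operatorname{Sol}(K)\subset P(\bar x)$ for every closed convex $K$ with $\bar x\in K\subset C$.*

*Proof:* (i) For such a $d$, inequality (2) gives
$$0\preceq F(\bar x+td)-F(\bar x)\preceq tF'(\bar x)d,$$
while $\bar Z\bullet F'(\bar x)d=\langle T(\bar x),d\rangle\le0$. Since $\bar Z\succ0$, we get $F'(\bar x)d=0$. So $F$ is constant on the ray and $\langle T(\bar x),d\rangle=0$. Pseudomonotonicity now gives $\langle T(\bar x+td),d\rangle\ge0$. This quantity therefore vanishes on the ray, contradicting A.1.

(ii) Let $y\in P(\bar x)$ and let $z$ lie strictly between $\bar x$ and $y$. Then $\langle T(y),z-y\rangle\ge0$, hence $\langle T(z),z-y\rangle\ge0$, and so $z\in P(\bar x)$. Thus $P(\bar x)$ is closed and star-shaped about $\bar x$.

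If it were unbounded, it would contain a ray $\bar x+td$, on which $\langle T(\bar x+td),d\rangle\le0$. Each function $t\mapsto\xi^\top F(\bar x+td)\xi$ would be concave and nonnegative on $[0,\infty)$, hence nondecreasing. This contradicts (i).

The inclusion $\operatorname{Sol}(K)\subset P(\bar x)$ holds by definition. If a closed ball $U$ contains $P(\bar x)$ in its interior, then $\emptyset\ne\operatorname{Sol}(K\cap U)\subset P(\bar x)\subset\operatorname{int}U$. Hence $\operatorname{Sol}(K)\ne\emptyset$. □

We can now prove the main theorem.

**THEOREM 5:** *Let $T$ be continuous and pseudomonotone, let $F$ be concave and $C^1$, and assume A.1–A.3. The following conditions are equivalent:*

1. *$\operatorname{Sol}(C)$ is nonempty and bounded;*
2. *the central path is well defined;*
3. *system (4) has a solution for some $\mu>0$;*
4. *there is a strictly dual-feasible pair $(\bar x,\bar Z)$ with $\bar x\in C$.*

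*If $T$ is maximal monotone, they are also equivalent to*

2′. *system (4) has exactly one solution for every $\mu>0$.*

*If $T=\nabla f$, where $f$ is a closed convex function with effective domain $\Omega$, then the requirement $\bar x\in C$ may be omitted from Condition 4.*

*Proof:* Clearly 2 implies 3 and 3 implies 4. Lemma 4(ii), with $K=C$, shows that 4 implies 1.

*Condition 1 implies Condition 3.* Put
$$s^*=\min\{\Phi(x)\mid x\in\operatorname{Sol}(C)\}\in(-\infty,+\infty].$$
Since zeros of $T$ in $C$ are solutions, $T$ has no zero in $C_s$ for $s<s^*$.

Suppose first that $s^*$ is finite, and let it be attained at $a$. Then $a\in\operatorname{int}C$, so $T(a)=0$. If $\nabla\Phi(a)=0$, then $a$ is central and we are done. Otherwise $s^*>\sigma$, and we claim that $\operatorname{Sol}(C_{s^*})=\{a\}$.

This set contains $a$. If it contained a point $y$ with $T(y)\ne0$, it would equal $\{y\}$ by Lemma 2, which is impossible. So it consists of zeros of $T$. These belong to $\operatorname{Sol}(C)$ and therefore satisfy $\Phi=s^*$. Thus $F$ is constant and $T$ vanishes on the convex set $\operatorname{Sol}(C_{s^*})$, and the claim follows from A.1.

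In this case, and also when $s^*=\infty$, Lemma 3 applies at the level $s^*$. Taking $s_k\uparrow s^*$, we obtain points $x^k\in\operatorname{Sol}(C_{s_k})$. As $T(x^k)\ne0$, Lemma 2(ii) shows that they are central, with $\Phi(x^k)=s_k$.

*Condition 3 implies Condition 2.* Suppose that $T(x)=0$ for some $x\in\Gamma$. Then $\nabla\Phi(x)=0$, so $x$ minimizes $\Phi$. For any $y\in\Gamma$ we get $x\in\operatorname{Sol}(C_{\Phi(y)})=\{y\}$. Hence the path is stationary.

Suppose now that $T$ has no zero on $\Gamma$. Then neither has $\nabla\Phi$, so $\Phi>\sigma$ on $\Gamma$. By Lemma 2(i), $\Phi$ is a bijection of $\Gamma$ onto $J:=\Phi(\Gamma)$. Call its inverse $x(\cdot)$.

Let $s\in J$ and $s_k\to s$. Lemma 3 gives $x^k\in\operatorname{Sol}(C_{s_k})$ with $x^k\to x(s)$. For large $k$ we have $T(x^k)\ne0$, so $s_k\in J$ and $x^k=x(s_k)$ by Lemma 2(ii). Thus $J$ is open and $x(\cdot)$ is continuous.

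Next let $s_1<s<s_2$ with $s_1,s_2\in J$. Lemma 4(ii), with $\bar x=x(s_1)$, gives some $y\in\operatorname{Sol}(C_s)$. If $T(y)=0$, then $y\in\operatorname{Sol}(C_{s_2})=\{x(s_2)\}$, although $\Phi(y)<s_2$. So $T(y)\ne0$ and $s\in J$. Therefore $J$ is an interval.

*The maximal monotone case.* Condition 2′ implies Condition 3. Conversely, assume Conditions 1–4 and fix $\mu>0$. If $x$ and $y$ both solve (4) for this $\mu$, monotonicity gives $\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\le0$. Then $\Phi$ is affine on $[x,y]$, so $F(x)=F(y)$, and $x=y$ by Lemma 2(i).

For existence, note that $T+\mu\partial\Phi$ is maximal monotone by A.2. Hence there are points $x^k\in C\cap\Omega$ with
$$T(x^k)+\mu\nabla\Phi(x^k)+x^k/k=0 .$$
Any cluster point of $\{x^k\}$ is a zero of $T+\mu\partial\Phi$, as required. If there is none, we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. For $w\in C\cap\Omega$ and large $k$, monotonicity and (3) yield
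$$\langle T(w),x^k-w\rangle\le\langle T(x^k),x^k-w\rangle\le m\mu-\langle x^k,x^k-w\rangle/k\le m\mu .$$
So $\langle T(w),d\rangle\le0$ for all $w\in C\cap\Omega$. Moreover, $d$ is a recession direction of $\operatorname{cl}(C\cap\Omega)$. By Lemma 1(i), $\operatorname{Sol}(C)+td\subset\operatorname{Sol}(C)$ for all $t\ge0$, contradicting Condition 1.

*The convex case.* Let $(\bar x,\bar Z)$ be any strictly dual-feasible pair. Suppose that the closed convex set $\{x\in C\mid f(x)\le f(\tilde x)\}$ contains a ray $\tilde x+td$. The closed convex functions $f$ and $-\xi^\top F(\cdot)\xi$, $\xi\in\mathbb R^m$, are bounded above on this ray. They are therefore nonincreasing in the direction $d$ from every point [22, Th. 8.6]. At $\bar x$ this contradicts Lemma 4(i). So the set is compact, and Condition 1 follows. □

The gradient of a differentiable closed convex function with open domain is maximal monotone. Hence the last two assertions recover [7, Th. 1] in full. We now show that neither pseudomonotonicity, for Condition 2, nor monotonicity, for Condition 2′, can be weakened.

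**THEOREM 6:** *Let $T:\mathbb R^n\to\mathbb R^n$ be any continuous operator. If $T$ is not pseudomonotone, there is an injective affine $F$ satisfying A.1–A.3, with $C$ an ellipsoid, for which Conditions 1, 3 and 4 hold and Condition 2 fails. If $T$ is not monotone, the same is true with Condition 2′ in place of Condition 2.*

*Proof:* Let $x,y,p,q\in\mathbb R^n$ and $d=y-x$ satisfy $\langle p-q,d\rangle>0$. The matrix
$$R=\frac{(p-q)(p-q)^\top}{\langle p-q,d\rangle}+I-\frac{dd^\top}{\|d\|^2}$$
is positive definite, and $Rd=p-q$. Put $c=x+R^{-1}p$ and $Q(z)=\frac12\langle R(z-c),z-c\rangle$. Then
$$\nabla Q(x)=-p,\qquad\nabla Q(y)=-q,\qquad Q(y)-Q(x)=-\tfrac12\langle p+q,d\rangle .$$
For $\rho>\max\{Q(x),Q(y)\}$ define
$$F(z)=\begin{pmatrix}2R^{-1}&z-c\\(z-c)^\top&\rho\end{pmatrix}.$$
Then $C=\{Q\le\rho\}$, and A.1–A.3 hold. Condition 1 holds by [12]. Moreover,
$$-\nabla\Phi(x)=\frac{p}{\rho-Q(x)},\qquad-\nabla\Phi(y)=\frac{q}{\rho-Q(y)} .$$
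In each case below both $x$ and $y$ are central, so Conditions 3 and 4 hold. Write $\tau_x=\langle T(x),d\rangle$ and $\tau_y=\langle T(y),d\rangle$.

If $T$ is not pseudomonotone, there are $x,y$ with $\tau_x\ge0>\tau_y$. When $T(x)=0$, take $p=0$ and $q=T(y)$. Then $\Gamma$ contains a zero of $T$ and another point. When $T(x)\ne0$, move $y$ slightly in the direction $T(x)$, so that $\tau_x>0>\tau_y$. Take $p=T(x)/\tau_x$ and $q=T(y)/|\tau_y|$. Then $Q(x)=Q(y)$, so $\Phi$ is not injective on $\Gamma$. In both cases Condition 2 fails.

If $T$ is not monotone, there are $x,y$ with $\tau_x>\tau_y$. Put $\alpha=1-\tau_y/(2\mu)$, $\beta=1+\tau_x/(2\mu)$, $p=\alpha T(x)$ and $q=\beta T(y)$. For large $\mu$, the numbers $\alpha$, $\beta$ and $\langle p-q,d\rangle$ are positive. Also,
$$Q(y)-Q(x)=-\tfrac12(\tau_x+\tau_y)=\mu(\alpha-\beta).$$
So we may take $\rho=Q(x)+\mu\alpha=Q(y)+\mu\beta$. Then $x$ and $y$ solve (4) with the same $\mu$. □

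## 3. BEHAVIOR OF THE CENTRAL PATH

We return to pseudomonotone $T$. Assume that the conditions of Theorem 5 hold and that the path is not stationary. Let $s^*$ and, when $s^*$ is finite, $a$ be as in the proof of that theorem. Then $\nabla\Phi(a)\ne0$, since otherwise $a$ would be a central zero of $T$.

That proof produced levels in $J$ tending to $s^*$. No $s\in J$ satisfies $s\ge s^*$, since we would then have $a\in\operatorname{Sol}(C_s)=\{x(s)\}$. Thus $\sup J=s^*$. Limits and cluster points of the path refer to $s\uparrow s^*$.

**PROPOSITION 7:** *As $s\uparrow s^*$, we have $\mu(s)\to0$, and $(x(s),Z(s))$ remains bounded. Every cluster point $(\bar x,\bar Z)$ satisfies*
$$\bar x\in\operatorname{Sol}(C),\qquad T(\bar x)=F'(\bar x)^*\bar Z,\qquad\bar Z\succeq0,\qquad\bar ZF(\bar x)=0 .$$
*If $s^*<\infty$, then $x(s)\to a$. If $T=\nabla f$ with $f$ pseudoconvex, then $f(x(s))$ is strictly decreasing. If $T$ and $F$ are analytic, then $(x(s),Z(s))$ converges.*

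*Proof:* Fix $s_1\in J$ and let $s\in J$, $s>s_1$. By (5), $\langle T(x(s)),x(s_1)-x(s)\rangle>0$. Together with (1), this proves the assertion on $f$. It also shows that $x(s)$ stays in $P(x(s_1))$, which is a compact subset of $\Omega$ by Lemma 4. By (5) and (3), there is therefore a constant $\kappa$ such that
$$\kappa\ge\langle T(x(s)),\tilde x-x(s)\rangle\ge\max\{\mu(s)(s-\Phi(\tilde x)),\ Z(s)\bullet F(\tilde x)-m\mu(s)\}.$$
If $s^*=\infty$, the first term gives $\mu(s)\to0$. If $s^*<\infty$, then $x(s)\to a$ by Lemma 3, and $\mu(s)\to0$ because $T(a)=0\ne\nabla\Phi(a)$. The second term now bounds $Z(s)$, since $F(\tilde x)\succ0$.

The relations involving $\bar Z$ follow by taking limits in (4). With (2), they give $\langle T(\bar x),y-\bar x\rangle\ge\bar Z\bullet F(y)\ge0$ for all $y\in C$.

For analytic data we argue as in [11]. The triples $(x,Z,\mu)$ solving (4) form a semianalytic set, whose closure contains $(\bar x,\bar Z,0)$. By the curve selection lemma [16], there is a continuous arc $\gamma$ on $[0,1]$ which starts at this point and lies in the set for $t>0$. The value of $\Phi$ along $\gamma$ belongs to $J$ for $t>0$, and tends to $\Phi(\bar x)=s^*$ as $t\downarrow0$. Each level carries only one triple. So, for every $\varepsilon>0$, the set $\gamma((0,\varepsilon])$ contains $(x(s),Z(s),\mu(s))$ for all $s$ near $s^*$. Convergence follows. □

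Under Condition 2′, the map $\mu(\cdot)$ is thus a decreasing homeomorphism of $J$ onto $(0,\infty)$. In the convex case our cluster points are therefore those of [7].

We now turn to property (L). *For the rest of this section, $F$ is affine and injective, $F\succ0$ somewhere, and $T=\nabla f$ with $f$ pseudoconvex.*

If $f$ satisfies (L), it is constant on the affine hull of the optimal set $S$, so that $S=C\cap\operatorname{aff}S$. By Proposition 7, the primal path converges if $S$ is a single point or contains a point where $F\succ0$. We therefore fix a compact set $S=C\cap\operatorname{aff}S$, with more than one point, on which $F$ is singular. Let $\mathcal F$ be the class of all $C^1$ pseudoconvex objectives which satisfy A.2, A.3 and (L) and have optimal set $S$.

Let $N$ be the kernel of $F$ at a relative interior point of $S$. For $\xi\in N$, the affine function $\xi^\top F(\cdot)\xi$ is nonnegative on $S$ and vanishes at that point. Hence it vanishes on $S$, and $F(\cdot)\xi=0$ on $\operatorname{aff}S$. With respect to $N^\perp\oplus N$, write
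$$F(x)=\begin{pmatrix}A(x)&B(x)\\B(x)^\top&D(x)\end{pmatrix},\qquad A(x)\in S^r,\quad 1\le r<m .$$
On $\operatorname{aff}S$ the blocks $B$ and $D$ vanish, and $A$ is injective. The *analytic center* of $S$ is the unique maximizer of $\det A$ on $S$.

We move the origin to this point, so that $V=\operatorname{aff}S$ is a subspace and $B,D$ are linear. After a congruence, which changes $\Phi$ only by a constant, we have $A(x)=I+\dot A(x)$ with $\dot A$ linear. Put $W=\dot A(V)$. The optimality condition at the analytic center is $I\perp W$.

When $D(x)\succ0$, define
$$M(x)=B(x)D(x)^{-1}B(x)^\top,\qquad H(x)=A(x)-M(x).$$
Then $M(tx+v)=tM(x)$ for $t>0$ and $v\in V$. We have $F(x)\succ0$ exactly when $D(x)\succ0$ and $H(x)\succ0$. In that case $H(x)^{-1}$ is the upper left block of $F(x)^{-1}$. Using equality in (3), we obtain
$$-\langle\nabla\Phi(x),v\rangle=H(x)^{-1}\bullet\dot A(v)\quad(v\in V),\qquad-\langle\nabla\Phi(x),x\rangle=m-\operatorname{Tr}H(x)^{-1}.\tag{6}$$
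Let $\mathcal M$ be the set of limits of convergent sequences $M(x^k)$ with $x^k\to0$ and $D(x^k)\succ0$. It is a cone containing $0$. Finally, put
$$\Lambda=\{v\in V\mid\text{for some }M\in\mathcal M,\ \ H:=A(v)-M\succ0,\ \ H^{-1}\perp W,\ \ \operatorname{Tr}H^{-1}\le m\}.$$
This subset of $S$ contains $0$, and depends only on $F$ and $S$.

**THEOREM 8:** *In this setting, the following statements hold.*

*(i) For every $f\in\mathcal F$, all cluster points of the primal central path lie in $\Lambda$.*

*(ii) There is a convex $C^\infty$ function $f:\mathbb R^n\to\mathbb R$ in $\mathcal F$ for which the set of these cluster points is exactly $\Lambda$.*

*(iii) The primal central path converges for every $f\in\mathcal F$ if and only if*
$$M^j\perp W\quad\text{for all }M\in\mathcal M\text{ and all }j\ge1.\tag{7}$$
*In that case the limit is always the analytic center of $S$.*

*Proof:* (i) Let $x$ be central. For all $v\in V$ we have $f(v)\le f(x)$, so $\langle\nabla f(x),v-x\rangle\le0$ by (1). Hence $\nabla f(x)\perp V$ and $\langle\nabla f(x),x\rangle\ge0$. By (6), $H(x)^{-1}\perp W$ and $\operatorname{Tr}H(x)^{-1}\le m$. In particular, $H(x)\succeq I/m$.

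Let central points $x^k$ converge to $v\in S$. We have $0\preceq M(x^k)\preceq A(x^k)$ and $M(x^k)=M(x^k-v)$. So a subsequence of $M(x^k)$ converges to an element of $\mathcal M$. Taking limits, we get $v\in\Lambda$.

(ii) We first parametrize the solutions of $H^{-1}\perp W$. The set
$$\mathcal O=\{M\in S^r\mid A(v)\succ M\text{ for some }v\in V\}$$
is open and convex, and contains $0$. For $M\in\mathcal O$, the set $\{v\in V\mid A(v)\succeq M\}$ has the same recession cone as $S$, so it is compact. Hence $-\log\det(A(v)-M)$ has a unique minimizer $v(M)$ among the $v\in V$ with $A(v)\succ M$.

Put $H_M=A(v(M))-M$. The minimizer is characterized by $H_M\succ0$ and $H_M^{-1}\perp W$. It is smooth in $M$ by the implicit function theorem. The minimum value is a convex function of $M$, being a partial minimum of a jointly convex function, and its gradient is $H_M^{-1}$. From $H_M^{-1}\bullet H_M=r$ we also get
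$$\operatorname{Tr}H_M^{-1}=r+H_M^{-1}\bullet M.\tag{8}$$

Write $g=-\nabla\Phi$. Call $y$ *admissible* if $F(y)\succ0$, $g(y)\perp V$ and $\langle g(y),y\rangle>0$. We claim that every point of $\Lambda$ is a limit of admissible points.

Such a point has the form $v(M)$, with $M\in\mathcal M\cap\mathcal O$ and $\operatorname{Tr}H_M^{-1}\le m$. Let $0<t<1$. Monotonicity of the gradient of the minimum value gives $H_{tM}^{-1}\bullet M\le H_M^{-1}\bullet M$. By (8),
$$\operatorname{Tr}H_{tM}^{-1}\le r+t(m-r)<m .$$
Choose $u^k\to0$ with $D(u^k)\succ0$ and $M(u^k)\to tM$. Put $M_k=M(u^k)-\dot A(u^k)$, so that $M_k\to tM$. For large $k$, the point $y=u^k+v(M_k)$ satisfies $D(y)\succ0$ and $H(y)=H_{M_k}$, so it is admissible by (6). These points tend to $v(tM)$. Letting $t\uparrow1$ proves the claim.

We now construct $f$. Prescribing gradient directions along a sequence is also the strategy of [2]; here an explicit series suffices. Let $\Pi$ be the orthogonal projection onto $V^\perp$. Fix a convex $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. For admissible $y$ we have $\Pi y\ne0$, and we set
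$$\varphi_y(x)=\theta\big(\langle g(y),x-\tfrac12y\rangle\big)+\theta\big(\|\Pi x\|^2-\|\Pi y\|^2\big).$$
This function is smooth, convex and nonnegative. It depends only on $\Pi x$, and vanishes when $\|\Pi x\|$ is small. Its gradient at $y$ is a positive multiple of $g(y)$.

Let $\{v^k\}_{k\ge1}\subset\Lambda$ visit each point of a countable dense subset of $\Lambda$ infinitely often. We choose $y^k$, $\varepsilon_k$ and $\delta_k$ recursively.

First, take an admissible $y^k$ with $\|y^k-v^k\|\le1/k$, so close to $v^k$ that all $\varphi_{y^j}$ with $j<k$ vanish near $y^k$.

Second, take $\varepsilon_k>0$ so small that:

- $\varepsilon_k\varphi_{y^k}$ and its derivatives up to order $k$ are bounded by $2^{-k}$ on $\{\|x\|\le k\}$;
- $\varepsilon_k\varphi_{y^k}(y^j)\le2^{-k}\delta_j$ for all $j<k$.

Third, put $f_k=\sum_{j\le k}\varepsilon_j\varphi_{y^j}$. Then $\nabla f_k(y^k)=\mu_kg(y^k)$ for some $\mu_k>0$. So $y^k$ is the unique minimizer of the strictly convex function $f_k+\mu_k\Phi$. Take $\delta_k>0$ such that this function exceeds its minimum by at least $\delta_k$ on the sphere $\|x-y^k\|=1/k$.

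The sum $f=\sum_k\varepsilon_k\varphi_{y^k}$ is convex and $C^\infty$. It has the form $h\circ\Pi$, where $h\ge0=h(0)$ on $V^\perp$. For every $k$,
$$\nabla^2h(u)\succeq2\varepsilon_k\theta'(\|u\|^2-\|\Pi y^k\|^2)\,I .$$
Since $\Pi y^k\to0$, the Hessian is positive definite at every $u\ne0$. So $h$ is strictly convex. Consequently $f$ satisfies (L), and its optimal set is $C\cap V=S$. Thus $f\in\mathcal F$.

We have $f\ge f_k$ and $f(y^k)<f_k(y^k)+\delta_k$. Hence $f+\mu_k\Phi$ is larger on the above sphere than at its center, and it has a minimizer $z^k$ inside the sphere. The point $z^k$ is central for $f$, and $\|z^k-v^k\|\le2/k$. Since $\Phi=\infty$ on the compact set $S$, we have $\Phi(z^k)\to\infty=s^*$. The set of cluster points is closed and contains a dense subset of $\Lambda$. By (i), it equals $\Lambda$.

(iii) In view of (i) and (ii), it suffices to show that (7) is equivalent to $\Lambda=\{0\}$.

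Assume (7), and take $v\in\Lambda$ with associated matrices $M$ and $H=I+\dot A(v)-M$. Since $I\perp W$, every polynomial in $M$ is orthogonal to $W$. If $E$ is the spectral projector of $M$ for an eigenvalue $\lambda$, then
$$0<E\bullet H=(1-\lambda)\operatorname{Tr}E .$$
Thus $I-M\succ0$. Its inverse is a polynomial in $M$, so it is orthogonal to $W$. Both $v$ and $0$ therefore satisfy the characterization of $v(M)$, and $v=0$.

Conversely, assume $\Lambda=\{0\}$ and take $M\in\mathcal M$. As $t\downarrow0$, we have $\operatorname{Tr}H_{tM}^{-1}\to r<m$. So for small $t>0$ we get $v(tM)\in\Lambda$, that is, $v(tM)=0$. This means that $(I-tM)^{-1}\perp W$. Expanding in powers of $t$ gives (7). □

If $F$ is diagonal, then $B=0$ and (7) holds, in agreement with the scalar theory. For matrix constraints it can fail.

**COROLLARY 9:** *Let*
$$F(x)=\begin{pmatrix}1+x_1&0&x_2\\0&1-x_1&0\\x_2&0&x_3\end{pmatrix}.$$
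*There is a convex $C^\infty$ function on $\mathbb R^3$ satisfying (L), with optimal set $[-1,1]\times\{0\}\times\{0\}$, whose primal central path has $[0,\frac13]\times\{0\}\times\{0\}$ as its set of cluster points.*

*Proof:* Here $r=2$, the space $W$ is spanned by $\operatorname{diag}(1,-1)$, and $M(x)=\operatorname{diag}(x_2^2/x_3,0)$. Hence $\mathcal M=\{\operatorname{diag}(t,0)\mid t\ge0\}$. For $H=\operatorname{diag}(1+v_1-t,1-v_1)\succ0$, the condition $H^{-1}\perp W$ means $t=2v_1$. The condition $\operatorname{Tr}H^{-1}\le3$ then means $v_1\le\frac13$. So $\Lambda$ is the stated segment, and Theorem 8(ii) applies. □

## 4. FINAL REMARKS

1. Affine maps satisfy (L), so all the data in Corollary 9 have this property, and all the hypotheses of [7] hold. The extension of [6] considered in [7, Sect. 4] is therefore false.

2. In the setting of Theorem 8, primal divergence requires $m\ge3$ and $n\ge3$, so Corollary 9 has the smallest possible size. Indeed, $\{0\}\ne W\perp I$ forces $r\ge2$, whence $m\ge3$. If $n\le2$, then $V$ has codimension one. The set $\{D\succ0\}$ then consists of the points $t\tilde x+v$ with $t>0$ and $v\in V$, so $\mathcal M=\{0\}$ and (7) holds.

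3. The requirement $\bar x\in C$ in Condition 4 cannot be dropped in general, even for linear monotone operators. For $T(x)=(-x_2,x_1)$ and $F(x)=\operatorname{diag}(x_1,x_2)$, the pair $((1,-1),I)$ is strictly dual-feasible, whereas $\operatorname{Sol}(C)=[0,\infty)\times\{0\}$.

4. Theorem 8 concerns the primal path and affine constraints. We have not obtained a corresponding criterion for $Z(s)$ or for nonlinear $F$.

## REFERENCES

1. S. Basu and A. Mohammad-Nezhad, *On the convergence of critical points on real algebraic sets and applications to optimization*. arXiv:2506.20565.
2. J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*. arXiv:2001.07999.
3. J.-P. Crouzeix, Pseudomonotone variational inequality problems: Existence of solutions. *Math. Programming* **78** (1997) 305-314.
4. A.V. Fiacco and G.P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, New York (1968).
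5. J.C. Gilbert, C.C. Gonzaga and E. Karas, Examples of ill-behaved central paths in convex optimization. *Math. Programming* **103** (2005) 63-94.
6. L.M. Graña Drummond and A.N. Iusem, Welldefinedness and limiting behavior of the central path. *Computational and Applied Mathematics* (as cited in [7]).
7. L.M. Graña Drummond, A.N. Iusem and B.F. Svaiter, On the central path for nonlinear semidefinite programming. *RAIRO Oper. Res.* **34** (2000) 331-345.
8. L.M. Graña Drummond and Y. Peterzil, The central path in smooth convex semidefinite programs. *Optimization* **51** (2002) 207-233.
9. L.M. Graña Drummond and B.F. Svaiter, On well definedness of the central path. *J. Optim. Theory Appl.* **102** (1999) 223-237.
10. O. Güler, Existence of interior points and interior paths in nonlinear monotone complementarity problems. *Math. Oper. Res.* **18** (1993) 128-147.
11. M. Halická, E. de Klerk and C. Roos, On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.* **12** (2002) 1090-1099.
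12. P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* **115** (1966) 271-310.
13. Y.R. He and K.F. Ng, Strict feasibility of generalized complementarity problems. *J. Aust. Math. Soc.* **81** (2006) 15-20.
14. A.N. Iusem, B.F. Svaiter and J.X. da Cruz Neto, Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM J. Control Optim.* **37** (1999) 566-588.
15. S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps. *J. Optim. Theory Appl.* **18** (1976) 445-454.
16. S. Łojasiewicz, *Ensembles semi-analytiques*. IHES, Bures-sur-Yvette (1965).
17. J. López and H. Ramírez, On the central paths and Cauchy trajectories in semidefinite programming. *Kybernetika* **46** (2010) 524-535.
18. O.L. Mangasarian, Pseudo-convex functions. *SIAM J. Control* **3** (1965) 281-290.
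19. G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341-346.
20. R.D.C. Monteiro and J.-S. Pang, On two interior-point mappings for nonlinear semidefinite complementarity problems. *Math. Oper. Res.* **23** (1998) 39-60.
21. R.D.C. Monteiro and F. Zhou, On the existence and convergence of the central path for convex programming and some duality results. *Comput. Optim. Appl.* **10** (1998) 51-77.
22. R.T. Rockafellar, *Convex Analysis*. Princeton University Press, Princeton (1970).
23. R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970) 75-88.
24. M. Shida, S. Shindoh and M. Kojima, Centers of monotone generalized complementarity problems. *Math. Oper. Res.* **22** (1997) 969-976.
25. G. Sporre and A. Forsgren, *Characterization of the limit point of the central path in semidefinite programming*. Technical report, Royal Institute of Technology, Stockholm (2002).
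26. Y.-B. Zhao and G. Isac, Properties of a multivalued mapping associated with some nonmonotone complementarity problems. *SIAM J. Control Optim.* **39** (2000) 571-593.
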